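# The Price of a Fresh Node in Gossip Networks with Multiple Views of a Source

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the average version age of information (AoI) of $n$ gossiping nodes, some of which sample a common source. All updates follow independent Poisson processes of fixed rates. The total sensing rate is 1, each node gossips at total rate at most 1, and the directed topology and link rates may be chosen freely. With a single view of the source, one node has age zero and all nodes can have age at most $\ln n+O(1)$. Khojastepour, Mortaheb and Ulukus showed that logarithmic age survives when sensing is spread over all nodes, and remarked that constant age also remains possible. We prove that no network achieves both: if all nodes sense at equal rates and all ages are at most $\ln n+O(1)$, then all ages are at least $\frac12\ln\ln n-O(1)$. More generally, with $q$ equal-rate views and a ceiling $A\ge \ln n+C$ on all ages, where $C$ is an absolute constant, the best possible age of the freshest node is $(\ln q+\frac12\ln\ln n-A)^++O(1)$. For unequal sensing rates, the two goals are compatible exactly when some $\lceil n/\sqrt{\ln n}\,\rceil$ nodes carry a constant share of the sensing rate. Finally, for $n$ equal-rate views, we find the exact multiple of $\ln\ln n$ that a node of prescribed constant age above $e-2$ adds to the optimal network-average age.

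## I. Introduction

Suppose that many devices measure one changing quantity and pass their readings to each other. Every device needs a reasonably recent reading. One of them, such as a gateway that raises alarms, needs a much more recent one. The age of information (AoI) [1] measures such requirements in units of time. The *version age* measures them by the number of readings that a node lags behind.

Yates [2] introduced the analysis of version age in gossip networks. In his fully connected network, with all rate budgets equal, the source node has age zero and each of the $n$ other nodes has average age $\ln n+O(1)$. Later work treated rings and clustered networks [3], grids [4], and general bounded-degree graphs [5]; see the survey [6].

Khojastepour, Mortaheb and Ulukus [7] replaced the source node by *multiple views*: several sensing nodes share the sampling rate, and each sample is a new version. They showed that the fully connected network keeps its logarithmic age when all nodes sense, so that distributed sensing causes no loss in this respect. They also observed that no node has age zero any longer, that the freshest node need not be a sensing node, and that a constant age is still possible in a large network.

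In this paper, we ask how far the absence of loss extends. A single view provides a node of constant age together with age at most $\ln n+O(1)$ everywhere. Can some topology provide both under distributed sensing? We use the normalization of [7], in which the total sensing rate and the gossip budget of each node equal 1, and we optimize over all directed topologies with fixed link rates. Let $v_{\min}$ and $v_{\max}$ be the smallest and largest average version ages. We obtain three results.

1. With $q$ equal-rate views, every network satisfies
$$v_{\min}+v_{\max}\ \ge\ \ln q+\tfrac12\ln\ln n-5 .$$
Together with $v_{\min}\ge0$, this is tight within an additive constant for every ceiling $A\ge\ln n+C$ on $v_{\max}$. No ceiling below $\ln n-2$ is feasible.
2. For arbitrary sensing rates and the same ceilings, we determine the optimal $v_{\min}+1$ within a constant factor. Both benefits of a single view can be kept if and only if a constant share of the sensing takes place at $\lceil n/\sqrt{\ln n}\,\rceil$ nodes.
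3. With $n$ equal-rate views, no node has age below $e-2-o(1)$. Holding one node at a fixed age above $e-2$ makes the optimal network-average age $\ln n+(\theta/2+o(1))\ln\ln n$, for an explicit $\theta\in(0,1)$.

The closest general bounds are those of Maranzatto and Michelen [5]. They determine the age of each node of a given bounded-degree graph within a constant factor, and we use their representation of age as a first-passage time. Mitra and Ulukus tune the source rates of a given network to help its worst node [8]. They also obtain constant age at all nodes by moving the entire gossip budget to the currently freshest node [9], which fixed rates do not allow. We know of no earlier trade-off between the freshest and the stalest node. Our constructions use two standard tools: the growth of shortest-path balls in a complete graph [10], and second-moment counting of directed paths, as in [11].

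Section II gives the model and the tools. Section III-A derives the inequality behind our lower bounds, and Sections III-B and III-C build the matching networks. Section III-D combines them into the first two results. Section III-E proves the third.

## II. Preliminaries

There are $n\ge3$ nodes. Node $j$ samples the source according to a Poisson process of rate $\lambda_{jj}\ge0$. Node $i$ sends its packet to node $j\ne i$ according to a Poisson process of rate $\lambda_{ij}\geq 0$, and $j$ keeps the newer packet. All processes are independent. The age $v_i$ is the limiting expected number of versions by which node $i$ trails the newest version in the network. Throughout,
$$\sum_j\lambda_{jj}=1,\qquad \sum_{j\ne i}\lambda_{ij}\le1\quad\text{for every }i. \tag{1}$$

The sensing rates are given, and a *network* is any choice of link rates satisfying (1). Our object is
$$v^*(A)=\inf\{v_{\min}:\ \text{networks with } v_{\max}\le A\}.$$
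Let $\Lambda_k$ be the sum of the $k$ largest sensing rates, so that $\Lambda_k/k$ is nonincreasing. We write $L=\sqrt{\ln n}$ and $x^+=\max(x,0)$. Implied constants in the derivations are absolute unless indicated otherwise.

**Passage times.** Give each node $j$ an exponential weight $E_j$ of rate $\lambda_{jj}$, and each link an exponential weight $\tau_{ij}$ of rate $\lambda_{ij}$, all independent. Rate zero means infinite weight. Let $D_{ji}$ be the least weight of a directed path from $j$ to $i$, with $D_{ii}=0$, and let $T_i=\min_j(E_j+D_{ji})$. Then
$$\mathbb E[T_i]=v_i+1. \tag{2}$$

To see this, let $v_S$ be the average age of the freshest packet in a set $S$. For $a_S=v_S+1$, the recursion of [7, Prop. 1] reads
$$a_S=\frac{1+\sum_{i\notin S,\,j\in S}\lambda_{ij}\,a_{S\cup\{i\}}}{\sum_{j\in S}\lambda_{jj}+\sum_{i\notin S,\,j\in S}\lambda_{ij}}.$$
Conditioning on the smallest weight entering $S$, sensing weights included, shows by memorylessness that $\mathbb E[\min_{i\in S}T_i]$ obeys the same recursion. Downward induction on $|S|$ gives (2). This is the representation of [5, Thm. 2], shifted by one version. We may use parallel links, since they act as one link with the sum of their rates.

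We need two elementary bounds. First, (2) gives
$$\int_0^B\mathbb P(T_i\le t)\,dt\ \ge\ B-\mathbb E[T_i]\ \ge\ 1\qquad\text{if } B\ge v_i+2. \tag{3}$$
Second, an exponential density is bounded by its rate. Hence independent exponentials $Y_1,\dots,Y_k$ of rates $\mu_1,\dots,\mu_k$ satisfy
$$\mathbb P(Y_1+\dots+Y_k\le t)\le \mu_1\cdots\mu_k\,\frac{t^k}{k!}. \tag{4}$$

**Growth in a clique.** Take $M\ge2$ fully connected nodes with link rate $\rho/M$, where $\frac12\le\rho\le1$, and fix one of them, $o$. Let $\sigma_k$ be the passage time from $o$ to its $k$th nearest member, with $\sigma_1=0$. As in [10], the increments $\sigma_{j+1}-\sigma_j$ are independent exponentials with means
$$\frac{M}{\rho j(M-j)}=\frac1\rho\Big(\frac1j+\frac1{M-j}\Big).$$
For real $1\le h\le M/2$, it follows that $\mathbb E[\sigma_{\lceil h\rceil}]\le\rho^{-1}\ln h+4$. The variances of the increments involved sum to at most $\sum_j16/j^2$. By Doob's $L^2$ inequality, $\zeta=4+\max_{k\le\lceil M/2\rceil}|\sigma_k-\mathbb E\sigma_k|$ satisfies
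$$\mathbb E[\zeta]\le15,\qquad \sigma_{\lceil h\rceil}\le\zeta+\rho^{-1}\ln h\quad\text{for all }1\le h\le M/2. \tag{5}$$
The same statement holds for passage times *to* $o$.

## III. Main Result

A node can be fresh only if many sensing nodes reach it quickly. We first show that nodes which reach a common destination quickly cannot all be updated quickly themselves. We then construct networks that meet this bound.

### A. Derivation of the Lower Bound

By (1), the products of rates along all paths made of one sensing step and $g$ links sum to at most 1. Thus (4) gives $\sum_j\mathbb P(T_j\le t)\le e^t$. Integrating and using (3), at most $e^{A+2}$ nodes have age at most $A$. Equivalently,
$$\text{the $j$th smallest age is at least }\ln j-2. \tag{6}$$

We now refine this count. Fix a node $c$, and let $V$ be the set of the other nodes. Let $Q$ be the matrix of link rates within $V$, with zero diagonal. Define a row vector $\nu$ and a column vector $w$ on $V$ by
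$$\nu_j=\lambda_{jj}+\lambda_{cj},\qquad w_j=\lambda_{jc}.$$
By (1), $\nu\mathbf 1\le2$ and $w\le\mathbf 1-Q\mathbf 1$. Telescoping gives
$$\sum_{g\ge0}\nu Q^gw\le2. \tag{7}$$

Consider a simple path attaining $T_j$, where $j\in V$. If it visits $c$, discard the part before $c$. What remains begins with a sensing step or a link out of $c$, and then stays in $V$. By (4),
$$\mathbb P(T_j\le t)\le\sum_{g\ge0}(\nu Q^g)_j\frac{t^{g+1}}{(g+1)!}.$$

Let $A\ge0$ and $B=A+2$. A Poisson distribution of mean $B$ has its mode at $\lfloor B\rfloor$. By Stirling's bound, its mass there is at most $(2\pi\lfloor B\rfloor)^{-1/2}\le B^{-1/2}$. So if $v_j\le A$, then (3) yields
$$1\le\sum_{g\ge0}(\nu Q^g)_j\frac{B^{g+2}}{(g+2)!}\le\frac{e^B}{\sqrt B}\sum_{g\ge0}(\nu Q^g)_j. \tag{8}$$
For paths from $j$ to $c$, (4) gives
$$\mathbb P(D_{jc}\le x)\le\sum_{k\ge0}(Q^kw)_j\frac{x^{k+1}}{(k+1)!}. \tag{9}$$

Multiply (8) by (9) and sum over the nodes $j\in V$ with $v_j\le A$. By (7), the result is at most
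$$\frac{e^B}{\sqrt B}\sum_{k\ge0}\frac{x^{k+1}}{(k+1)!}\sum_{g\ge0}\nu Q^{g+k}w\ \le\ \frac{2e^B}{\sqrt B}(e^x-1).$$
The node $c$ itself adds at most $1\le2e^B/\sqrt B$. This proves our basic inequality.

**Proposition 1.** *In every network satisfying (1), for every node $c$ and all $A,x\ge0$,*
$$\sum_{j:\,v_j\le A}\mathbb P(D_{jc}\le x)\le\frac{2e^{A+2+x}}{\sqrt{A+2}}.$$

The gain over (6) is the square root. Informally, a packet makes $A\pm\sqrt A$ hops in time $A$, and a node benefits from this whole range only if routes can keep circulating near it. Routes near $c$ soon end at $c$. This suggests the remedy used below: return packets to the sensing nodes after a prescribed number of hops.

### B. Layered Network

Let $n$ be large and $m=\lceil\ln n\rceil$. Fix an integer $N\in[n/m^5,n]$ and reals $\ell,\ell'\in[1,8\sqrt m]$. A *block of width $N$* consists of layers $U_0,\dots,U_m$ of sizes
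$$s_g=\big\lfloor N/(m-g+1)^2\big\rfloor .$$
Each node of $U_{g-1}$ sends to each node of $U_g$ at rate $1/s_g$. The block has at most $2N$ nodes, and $s_0=n^{1-o(1)}$.

Give each node of $U_0$ an *entry delay* with density $e^y/(\ell s_0)$ on $[0,\ell]$. Give each node of $U_m$ an *exit delay* with density $e^y/(\ell'N)$ on $[0,\ell']$. These delays are infinite with the remaining probability, and are independent of each other and of the links.

A *route* picks one node from each layer. It has $m+2$ stages: the entry (stage 0), $m$ links, and the exit (stage $m+1$). Put
$$t=\ln N+\tfrac12\ln m,$$
and let $Z$ count the routes whose total delay lies in $[t-1,t]$.

*First moment.* Let $\xi_0,\dots,\xi_{m+1}$ be independent, with $\xi_0$ uniform on $[0,\ell]$, $\xi_{m+1}$ uniform on $[0,\ell']$, and the others exponential of rate 1. Write $f_g$ for their densities, and set $s_{m+1}=N$. The delay of stage $g$ has density at most $e^yf_g(y)/s_g$. Equality holds for the entry and the exit, and for a link the ratio of the two sides is $e^{-y/s_g}$. There are $\prod_{g=0}^ms_g$ routes, so
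$$\mathbb E[Z]\ge e^{-t/s_0}\,\frac{e^{t-1}}N\;\mathbb P\Big(t-1\le\sum_g\xi_g\le t\Big).$$

Here $e^t/N=\sqrt m$, $|t-m|=O(\ln m)$, and $\xi_0+\xi_{m+1}\le16\sqrt m$. By Stirling's formula, the gamma density of $\xi_1+\dots+\xi_m$ is $\Omega(m^{-1/2})$ within distance $17\sqrt m$ of $m$. Hence $\mathbb E[Z]=\Omega(1)$.

*Second moment.* Take two distinct routes. Let $J\subsetneq\{0,\dots,m+1\}$ be the set of stages at which they use the same random delay, and let $j$ be the number of links in $J$.

If both routes are counted and the shared stages take total time $y$, the exponential factors in the density bounds multiply to at most $e^{2t-y}$. Moreover, $\mathbb E[\exp(-\sum_{g\in J}\xi_g)]\le2^{-j}$. A gamma density of integer shape $k\ge1$ and rate 1 is at most $k^{-1/2}$. Therefore $\sum_{g\notin J}\xi_g$ lies in any given unit interval with probability at most
$$\sqrt{2/(m-j+1)}\le\sqrt{2(j+1)/m}.$$
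Applying this once for each route, the probability that both are counted is at most
$$2N^2(j+1)2^{-j}\prod_{g=0}^{m+1}s_g^{-2}\prod_{g\in J}s_g .$$

The two routes must agree in all layers of $V(J)=\{0\le g\le m: g\in J\text{ or }g+1\in J\}$. So at most $\prod_{g=0}^ms_g^2\big/\prod_{g\in V(J)}s_g$ ordered pairs have a given $J$. Since $|J|\le j+2$,
$$\mathbb E[Z(Z-1)]\le O(1)\sum_J\Big(\frac23\Big)^{|J|}\frac{\prod_{g\in J}s_g}{\prod_{g\in V(J)}s_g}. \tag{10}$$

The last fraction factors over the maximal runs of consecutive stages in $J$:

- A run containing stage 0 contributes 1.
- A run of length $k$ containing stage $m+1$ contributes $N/s_{m+1-k}\le2k^2$.
- Any other run contributes at most $1/s_0$. Such a run has at most $m$ possible starting points and $m$ possible lengths.

Thus the sum in (10) is at most
$$3\Big(1+\sum_{k\ge1}2k^2(2/3)^k\Big)\Big(1+\frac m{s_0}\Big)^m=O(1).$$
It follows that $\mathbb P(Z>0)\ge\mathbb E[Z]^2/(\mathbb E[Z]+O(1))=\Omega(1)$.

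**Proposition 2.** *There is an absolute constant $\kappa>0$ such that, for all large $n$ and all $N,\ell,\ell'$ in the ranges above, the block has a route of total delay at most $\ln N+\frac12\ln m$ with probability at least $\kappa$.*

### C. Fully Connected Networks with a Layered Return

Let the sensing rates be arbitrary and $n$ large. Fix a real $K\in[n/L,n]$ and an integer $1\le k\le n$.

**Construction.** For $r=1,\dots,m^2$, form a block of width $N_r=\lfloor K/(20r^2)\rfloor$. Then $N_r\ge K/(24r^2)\ge n/m^5$. The blocks are disjoint, and their nodes, called *relays*, number at most $K/5$. Use the nodes with the smallest sensing rates for the relays and for one *collector* $c$.

Let $F_1$ consist of the $M_1=\lceil\max(k,K)/4\rceil$ nodes with the largest sensing rates, and let $F_2$ consist of the remaining $M_2\ge n/2$ nodes. The sensing rate of $F_1$ is at least $\Lambda_k/4$, and that of $F_1\cup F_2$ is at least $3/4$. For $\alpha=1,2$, put
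$$\ell_\alpha=8M_\alpha/K\in[2,8\sqrt m],\qquad\rho_\alpha=1-1/\ell_\alpha .$$

Each node of $F_\alpha$ has four kinds of outgoing links:

- rate $\rho_\alpha/M_\alpha$ to each other member of $F_\alpha$;
- total rate $1/(6r^2\ell_\alpha)$, spread evenly over the first layer of block $r$, for each $r$;
- total rate $1/(3\ell_\alpha)$, spread evenly over all relays;
- rate $1/(3\ell_\alpha)$ to $c$.

Each node in the last layer of a block sends to each member of $F_\alpha$ at rate $1/(2M_\alpha)$, for $\alpha=1,2$. Since $\sum_r r^{-2}<2$, these rates satisfy (1).

**Ages in the cliques.** Fix a node $i\in F_{\alpha'}$, and choose a clique $F_\alpha$ with sensing rate at least $3/8$. Let $o\in F_\alpha$ have the smallest sensing weight, so that $\mathbb E[E_o]\le8/3$. Let $\zeta$ and $\zeta'$ be the variables of (5) for paths from $o$ in $F_\alpha$ and to $i$ in $F_{\alpha'}$. Condition on all sensing weights and all weights inside the two cliques. We do not need $\zeta$ and $\zeta'$ to be independent.

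Consider block $r$, and write $\ell=\ell_\alpha$ and $d_r=3+2\ln(12r^2)$. For $0\le y\le\ell$, apply (5) with $h=12r^2e^y$, which is $n^{o(1)}\le M_\alpha/2$. Since $y/\rho_\alpha\le y+2$, at least $h$ members of $F_\alpha$ are reached by time $E_o+\zeta+d_r+y-1$.

Each of these members has a link of rate $1/(6r^2\ell s_0)$ to a given first-layer node. That node is therefore reached over such a link by time $E_o+\zeta+d_r+y$ with probability at least
$$1-\exp\Big(-\frac{2e^y}{\ell s_0}\Big)\ge\frac{e^y}{\ell s_0}.$$
After subtracting $E_o+\zeta+d_r$, its arrival time from $F_\alpha$ is stochastically smaller than an entry delay of Section III-B.

Put $\ell'=\ell_{\alpha'}$. The links from the last layer to $F_{\alpha'}$ have rate
$$\frac1{2M_{\alpha'}}=\frac4{\ell'K}\ge\frac1{6r^2\ell'N_r}.$$
By the same calculation, the time from a last-layer node through $F_{\alpha'}$ to $i$, minus $\zeta'+d_r$, is stochastically smaller than an exit delay.

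Under our conditioning, all these times depend on disjoint sets of links, none of them inside a block. By Proposition 2, the blocks succeed independently, each with probability at least $\kappa$, where success of block $r$ means that it supplies a walk witnessing
$$T_i\le E_o+\zeta+\zeta'+2d_r+\ln K+\tfrac12\ln m .$$

The term $d_r$ of the first successful block contributes at most $\sum_rd_r(1-\kappa)^{r-1}=O(1)$ in expectation. All blocks fail with probability at most $(1-\kappa)^{m^2}$. A fixed path from $o$ through block 1 to $i$ has $m+2$ links, each of rate at least $n^{-2}$, so $\mathbb E[T_i^2]=O(m^2n^4)$. By the Cauchy–Schwarz inequality, the event that all blocks fail contributes $o(1)$. Hence
$$\mathbb E[T_i]\le\ln(KL)+O(1). \tag{11}$$

**Ages of the other nodes.** The proof of (11) used no link of the third or fourth kind. At each relay, and at $c$, such links arrive from $F_2$ with total rate at least
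$$\frac{M_2}{3\ell_2}\cdot\frac5K=\frac5{24}.$$
The lightest of them has mean weight below 5, and its starting node is independent of the weights used above. So (11) holds at every node.

The collector does much better. The smallest sensing weight in $F_1$ has mean at most $4/\Lambda_k$. By (5), reaching $\ell_1$ members of $F_1$ then takes mean time at most $15+\rho_1^{-1}\ln\ell_1\le16+\ln\ell_1$. Their links to $c$ have total rate at least $1/3$, which adds at most 3. Finally, $\ell_1\le3\max(k/K,1)$.

For bounded $n$, a fully connected network has bounded ages. We have therefore proved the following for all $n\ge3$.

**Proposition 3.** *There is an absolute constant $C_0$ such that, for all sensing rates of total 1, all $K\in[n/L,n]$ and all $1\le k\le n$, some network satisfying (1) has*
$$v_{\max}\le\ln(KL)+C_0,\qquad v_{\min}\le\frac4{\Lambda_k}+\Big(\ln\frac kK\Big)^++C_0 .$$

### D. Freshest Node versus Stalest Node

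For a ceiling $A$, define
$$\Delta(k)=\Big(\ln k+\tfrac12\ln\ln n-A\Big)^+,\qquad\Phi=\min_{1\le k\le n}\Big\{\frac1{\Lambda_k}+\Delta(k)\Big\}.$$
If $A\ge\ln n+C_0$, then Proposition 3 with $K=\min\{n,e^{A-C_0}/L\}$ gives
$$v^*(A)\le\frac4{\Lambda_k}+\Delta(k)+2C_0\qquad\text{for every }k. \tag{12}$$

Conversely, take any network with $v_{\max}\le A$ and any node $c$. By (6), $A+2\ge\ln n$. Since $2e^2<15$, Proposition 1 gives
$$\sum_j\mathbb P(D_{jc}\le x)\le15\,e^{A+x}/L. \tag{13}$$

Suppose first that $q$ nodes sense at rate $1/q$ each. A union bound over the sensing nodes gives
$$\mathbb P(T_c\le t)\le\frac1q\int_0^t\sum_j\mathbb P(D_{jc}\le x)\,dx\le\frac{15e^{A+t}}{qL}.$$
By (3), $1\le15e^{A+v_c+2}/(qL)$, and so $v_c+A\ge\ln(qL)-5$. Combining this with (12) at $k=q$, and setting $C=2C_0+5$, we obtain the first main result.

**Proposition 4.** *Suppose $q$ of the $n\geq3$ nodes sense at rate $1/q$ each. Every network satisfying (1) has*
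$$v_{\min}+v_{\max}\ge\ln q+\tfrac12\ln\ln n-5 .$$
*For every $A\ge\ln n+C$,*
$$\Big|\,v^*(A)-\big(\ln q+\tfrac12\ln\ln n-A\big)^+\Big|\le C .$$

**Example 1.** Let $q=n$. The fully connected network of [7] gives every node age $\ln n+O(1)$. At an additive constant cost to the others, one node can be brought down to $\frac12\ln\ln n+O(1)$, and no topology does better. Beyond that point, each version gained by the freshest node costs the stalest node one version, up to a bounded total error. A sufficiently large constant age is reached at $v_{\max}=\ln n+\frac12\ln\ln n+O(1)$.

Now let the sensing rates be arbitrary. Put $a=v_c+1\ge1$ and $p_j=\mathbb P(D_{jc}\le2a)$, and let
$$k=\min\big\{n,\lceil15e^{A+2a}/L\rceil\big\}.$$
By (13), $\sum_jp_j\le k$. Since $0\le p_j\le1$, this implies $\sum_j\lambda_{jj}p_j\le\Lambda_k$. Markov's inequality and a union bound give
$$\tfrac12\le\mathbb P(T_c\le2a)\le2a\sum_j\lambda_{jj}p_j\le2a\Lambda_k .$$
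As $p_c=1$, (13) also shows that $15e^{A+2a}/L\ge1$. Hence $k\le30e^{A+2a}/L$ and $\Delta(k)\le2a+\ln30$. It follows that $\Phi\le6a+\ln30\le10a$. Together with (12), this gives the second main result.

**Proposition 5.** *Under (1), for arbitrary sensing rates and every $A\ge\ln n+C$,*
$$\Phi/10\ \le\ v^*(A)+1\ \le\ 4\Phi+C .$$

Since $\Phi\ge1$, the two sides differ by at most a constant factor. The proposition also gives the criterion announced in the introduction. Let $k_0=\lceil n/L\rceil$, and consider a sequence of sensing patterns with $n\to\infty$.

If $\Lambda_{k_0}$ is bounded away from zero, then $\Phi$ is bounded at $A=\ln n+C$. Conversely, if $\Phi$ is bounded for some $A=\ln n+O(1)$, then $\Lambda_k=\Omega(1)$ for some $k=O(k_0)$. In that case $\Lambda_{k_0}\ge\min(1,k_0/k)\Lambda_k=\Omega(1)$. Thus *networks with $v_{\min}=O(1)$ and $v_{\max}\le\ln n+O(1)$ exist if and only if the $\lceil n/\sqrt{\ln n}\,\rceil$ largest sensing rates have a sum bounded away from zero.*

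### E. Average AoI over the Network

We finally show that the cost cannot be confined to a few nodes. Let every node sense at rate $1/n$, and define
$$\phi(\theta)=\int_0^\infty e^{-\theta(t-1+e^{-t})}\,dt-1,\qquad0\le\theta\le1 .$$
This function decreases strictly and continuously from $\phi(0)=\infty$ to $\phi(1)=e-2$. The last value follows from the substitution $u=e^{-t}$.

**Lower bound.** Take any sequence of networks, and let $c$ be the freshest node. Put
$$A=\ln n+\tfrac12\ln\ln n-\ln\ln\ln n,\qquad H=\{j\ne c:v_j>A\}.$$
For fixed $t$, Proposition 1 gives $\sum_{j\notin H}\mathbb P(D_{jc}\le t)=o(n)$. Since $\mathbb P(E_j\le t)\le t/n$, the probability that some $j\notin H$ has $E_j+D_{jc}\le t$ is $o(1)$.

For $j\in H$, the time $D_{jc}$ is at least the smallest weight of a link leaving $j$. These minima are independent exponentials of rate at most 1. The sum of $E_j$ and this minimum is at most $t$ with probability at most $n^{-1}\int_0^t(1-e^{-x})\,dx$. Therefore
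$$\mathbb P(T_c>t)\ge\Big(1-\frac{t-1+e^{-t}}n\Big)^{|H|}-o(1).$$
Along any subsequence with $|H|/n\to\theta'$, Fatou's lemma gives $\liminf v_c\ge\phi(\theta')$. In particular, $v_{\min}\ge e-2-o(1)$.

Now fix $\theta\in(0,1)$ and suppose that $v_{\min}\le\phi(\theta)$. Then $|H|\ge(\theta-o(1))n$. Apply (6) to the $n-|H|$ smallest ages, and the bound $A$ to the others. Using $\ln n!\ge n\ln n-n$, we get
$$\frac1n\sum_iv_i\ge\ln n-3+\frac{|H|}n(A-\ln n)\ge\ln n+\Big(\frac\theta2-o(1)\Big)\ln\ln n .$$

**Construction.** Fix $0<\delta<(1-\theta)/3$. Let $\lceil(\theta+\delta)n\rceil$ *reporters* send only to a collector $c$, at rate 1. For a reporter $j$,
$$\mathbb P(E_j+\tau_{jc}>t)=\frac{ne^{-t/n}-e^{-t}}{n-1}.$$
The product of these probabilities over all reporters tends to $e^{-(\theta+\delta)(t-1+e^{-t})}$ and is at most $4e^{-\theta t}$. By dominated convergence, $v_c\le\phi(\theta+\delta)+o(1)<\phi(\theta)$ for large $n$.

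On other nodes, form the blocks of Section III-C with $K=\delta n$. The collector sends to the first layer of block $r$ at total rate $1/(4r^2)$, spread evenly. Each last-layer node sends to every other node at rate $1/n$. The remaining $M\ge(1-\theta-2\delta)n$ nodes form a clique with link rate $1/M$, and the collector sends to one of them at rate $1/2$. These rates satisfy (1).

Fix any node $i$. A link from $c$ into block $r$ has weight at most $16r^2$ with probability at least $2/s_0$. A link from the last layer of that block to $i$ has weight at most $4n/N_r\le96r^2/\delta$ with probability at least $2/N_r$. (From $i$ to itself we use weight zero.) Since $e-1<2$, these weights, less the two shifts, are stochastically smaller than the entry and exit delays for $\ell=\ell'=1$. Proposition 2 and the first-successful-block argument leading to (11) give
$$\mathbb E[D_{ci}]\le\ln n+\tfrac12\ln\ln n+O(1/\delta).$$

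Inside the clique, symmetry and the increments in Section II show that the mean passage time between two members is
$$\sum_{j=1}^{M-1}\frac{M-j}{M-1}\cdot\frac M{j(M-j)}\le\ln n+O(1).$$
So clique members have $\mathbb E[D_{ci}]\le\ln n+O(1)$. Since $T_i\le T_c+D_{ci}$, the network-average age is at most
$$\ln n+\tfrac12(\theta+2\delta)\ln\ln n+O_{\theta,\delta}(1).$$
As $\delta$ is arbitrarily small, the two bounds meet.

**Proposition 6.** *Let all $n$ nodes sense at rate $1/n$, and let $n\to\infty$. Every network satisfying (1) has $v_{\min}\ge e-2-o(1)$. For each fixed $\theta\in(0,1)$, the infimum of $\frac1n\sum_iv_i$ over such networks with $v_{\min}\le\phi(\theta)$ equals*
$$\ln n+\Big(\frac\theta2+o(1)\Big)\ln\ln n .$$

## IV. Conclusion

For fixed-rate Poisson gossip with unit budgets, we determined how fresh one node can be under a ceiling of at least $\ln n+C$ on all ages. The answer is tight within an additive constant for equal-rate views, and within a constant factor in $v_{\min}+1$ for unequal rates. Spreading the sensing evenly over $q$ nodes preserves both benefits of a single view exactly when $q=O(n/\sqrt{\ln n})$. We did not optimize the constants, and an additive-constant formula for unequal rates remains open.

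## References

[1] S. Kaul, M. Gruteser, V. Rai, and J. Kenney. Minimizing age of information in vehicular networks. In *IEEE SECON*, 2011.

[2] R. D. Yates. The age of gossip in networks. In *IEEE ISIT*, 2021. arXiv:2102.02893.

[3] B. Buyukates, M. Bastopcu, and S. Ulukus. Version age of information in clustered gossip networks. *IEEE Journal on Selected Areas in Information Theory*, 3(1):85–97, 2022.

[4] A. Srivastava and S. Ulukus. Age of gossip on a grid. arXiv:2307.08670.

[5] T. J. Maranzatto and M. Michelen. Age of gossip from connective properties via first passage percolation. arXiv:2409.12710.

[6] P. Kaswan, P. Mitra, A. Srivastava, and S. Ulukus. Age of information in gossip networks: A friendly introduction and literature survey. arXiv:2312.16163.

[7] K. J. Khojastepour, M. Mortaheb, and S. Ulukus. Age of gossip in networks with multiple views of a source. arXiv:2409.16285.

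[8] P. Mitra and S. Ulukus. A learning based scheme for fair timeliness in sparse gossip networks. arXiv:2310.01396.

[9] P. Mitra and S. Ulukus. Timely opportunistic gossiping in dense networks. arXiv:2301.00798.

[10] S. Janson. One, two and three times $\log n/n$ for paths in a complete graph with random weights. *Combinatorics, Probability and Computing*, 8(4):347–361, 1999.

[11] J. A. Fill and R. Pemantle. Percolation, first-passage percolation and covering times for Richardson's model on the $n$-cube. *Annals of Applied Probability*, 3(2):593–629, 1993.
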